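\documentclass[a4paper,12pt]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\inter}{\operatorname{int}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\res}{\mathcal R}
\newcommand{\nrm}[1]{\|#1\|_\circ}
\newtheorem{proposition}{Proposition}

\begin{document}
\title{Curvature Matching Beyond a Single Step:\\ Barrier Splitting and the Thompson Length\\ of the Central Path}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Berk Pereira and Goulart showed that a doubled barrier splitting step equals an implicit Newton step when the splitting metric matches the current barrier curvature. That identity yields one Newton step per factorisation. We show that the same factorisation yields a whole arc of the central path, of length bounded below independently of the dimension when measured in the Thompson ($\ell_\infty$-type) metric. Let $\Lambda$ be the Thompson length of the path to be followed and $\nu$ the barrier parameter. Doubled splitting, restarted from extrapolated Moreau slacks, follows the path with $O(1+\Lambda)$ factorisations and $(1+\Lambda)\exp(O(\sqrt{\log\nu}))$ splitting steps. The result covers convex quadratic objectives over products of symmetric, hyperbolicity and exponential cones. The length $\Lambda$ is at most of the order of the classical short-step bound and, for linear programs, of the curvature-integral bound; it can be smaller by factors of order $\nu^{1/2}$ and $\nu^{1/4}$ respectively. The proof shows that an arc of small Thompson length is close to a low-degree polynomial in the stronger Hessian norm. A family of quadratic programs shows that the factor $\exp(\Theta(\sqrt{\log\nu}))$ is unavoidable when the path is tracked by polynomial pieces.
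\end{abstract}

\begingroup\small\renewcommand{\contentsname}{\normalsize Contents}\tableofcontents\endgroup

\section{Introduction}

We study the cost of following the central path of
\begin{equation}
 \begin{aligned}
 \min_x\quad &f(x):=\tfrac12x^\top Px+q^\top x\\
 \text{subject to}\quad &Ax+s=b,\quad s\in K.
 \end{aligned}
 \tag{P}\label{eq:P}
\end{equation}
Here $x\in\R^n$, $P\succeq0$, and $K\subset\R^m$ is a proper cone with a $\nu$-logarithmically homogeneous self-concordant barrier $F$. We assume that $\ker P\cap\ker A=\{0\}$ and that the central path $(x(\mu),s(\mu),y(\mu))$, $\mu>0$, exists.

Two counts determine this cost: the number of matrix factorisations, and the number of solves with stored factors. Interior-point methods (IPMs) usually factorise at every step, while splitting methods keep their factors and take many more steps. Berk Pereira and Goulart \cite[Prop.~1]{source} recently linked the two. If the metric of barrier splitting equals the barrier Hessian at the current slack, then doubling one block of the splitting correction gives exactly an implicit Newton step. The identity holds at a single point, so repeating it costs a new factorisation each time, and convergence under changing metrics is left open in \cite[Sec.~4.3]{source}. We ask how far along the path one matched metric can take us, and in how many steps.

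Our main result, Proposition~\ref{prop:main}, answers both questions in terms of the \emph{Thompson length}
\begin{equation}
 \Lambda=\int_{\mu_{\min}}^{\mu_{\max}}\max\bigl\{1,|\mu s'(\mu)|_{s(\mu)}\bigr\}\frac{d\mu}{\mu},
 \qquad |h|_s:=\min\{t\ge0:ts\pm h\in K\}.
 \label{eq:length}
\end{equation}
On the orthant, $|h|_s=\max_i|h_i|/s_i$, so only the fastest-moving slack contributes. Consider the standard barrier of a symmetric or hyperbolicity cone, with primal regularisation no larger than the primal curvature. We show that doubled splitting with extrapolation then follows the path from $\mu_{\max}$ to $\mu_{\min}$ using at most
\begin{equation}
 \boxed{2+128\Lambda\ \text{ factorisations}\quad\text{and}\quad
 (1+\Lambda)\,e^{O(\sqrt{\log2\nu})}\ \text{ splitting steps}.}
 \label{eq:headline}
\end{equation}
The method does not need to know $\Lambda$. The first count has no further dependence on the dimension, and the second depends on it only through a factor $\nu^{o(1)}$. Exponential cones and larger regularisers are also covered, with explicit changes to the constants.

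We then compare \eqref{eq:headline} with the bounds available for Newton steps. One always has $\Lambda\le\sqrt\nu\log(\mu_{\max}/\mu_{\min})$, and on weakly coupled block problems $\Lambda$ has a bound independent of the number of blocks. We also show that the factor $\exp(O(\sqrt{\log\nu}))$ has the right form: there are paths with $\Lambda\le1$ that cannot be tracked by polynomial pieces of total size below $\exp(c\sqrt{\log\nu})$. Our improvement is instance-wise; we do not lower the worst-case exponent $1/2$.

Among methods built on the barrier proximal map, Dai et al.\ \cite{dai} obtain the classical $O(\sqrt\nu\log(1/\varepsilon))$ Newton iterations \cite{nn} for a smoothing Newton method on symmetric cones. Barrier splitting appears in ABIP \cite{abip}, whose bound is polynomial in $1/\varepsilon$, and in Warm-IP \cite{warmip}. Arrizabalaga and Manchester \cite{implicit} reuse factors in an implicit IPM through an inexact Newton test. The closest instance-wise bounds measure the relative slack velocity in norms that grow with the dimension. These are the Riemannian length \cite{nt02}, which uses an $\ell_2$ norm; the curvature integral of Sonnevend, Stoer and Zhao \cite{ssz,zs,kot}, which is essentially an $\ell_4$ quantity; and the $\ell_3$ and $\ell_4$ step rules used by Vladu \cite{vladu}. We are not aware of an earlier bound in the $\ell_\infty$ norm with subpolynomial overhead. Straight-line complexity bounds \cite{adlnv} are not comparable with ours: they can be independent of the accuracy, but lose polynomial factors in the dimension.

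Several of our ingredients are classical. The contraction estimate is of the kind proved in \cite{lm,gb}. The norm $|\cdot|_s$, which generates Thompson's metric \cite{thompson}, was used to control barrier Hessians by Nesterov and Todd \cite{nt97} and G\"uler \cite{guler}. Keeping a scaling until it is wrong by a constant factor goes back to Karmarkar \cite{karmarkar}. Higher-order prediction of the path is used in \cite{fm,mar}, and recently in \cite{mst} for fast local convergence. Our approximation argument adapts the principle behind Moser's tame estimates \cite{moser}: in a product, all factors but one can be measured in a supremum norm.

Section~\ref{sec:ingredients} recalls the doubled step and the geometry of the path. Section~\ref{sec:main} proves the main result. Section~\ref{sec:consequences} treats the admissible cones, the comparison with Newton-based bounds, and the lower bound.

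\subsection{Notation}

For $Q\succeq0$, let $\|h\|_Q^2=h^\top Qh$. For $s\in\inter K$, the Hessian norm is $\|h\|_s=\|h\|_{\nabla^2F(s)}$. We use the standard facts \cite[Ch.~2]{nn}
\begin{equation}
 \nabla^2F(s)s=-\nabla F(s),\qquad \|s\|_s^2=\nu\ge1,\qquad |h|_s\le\|h\|_s\le\nu|h|_s.
 \label{eq:facts}
\end{equation}
The last inequality follows by applying $\|g\|_s\le-\ip{\nabla F(s)}{g}$, valid for $g\in K$, to $g=|h|_ss\pm h$. Directly from the definition of $|\cdot|_s$,
\begin{equation}
 |h|_s\le(1+|\tilde s-s|_s)\,|h|_{\tilde s}\qquad(s,\tilde s\in\inter K).
 \label{eq:gauge-change}
\end{equation}
We write $\Lambda[\mu_-,\mu_+]$ for the integral in \eqref{eq:length} taken over $[\mu_-,\mu_+]$. In a multilinear form, $h^r$ stands for $r$ copies of $h$. The prefix $\delta$ denotes the difference of a quantity between two states. Logarithms are natural, and arithmetic is exact.

\section{The doubled step and the central path}
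\label{sec:ingredients}

This section fixes the iteration that we use and the properties of the path that govern it.

\subsection{Doubled barrier splitting}

The central point at $\mu>0$ is the unique solution of
\begin{equation}
 Px+q+A^\top y=0,\qquad Ax+s=b,\qquad y=-\mu\nabla F(s).
 \label{eq:central}
\end{equation}
Fix $R\succ0$ and $M\succeq0$, and put $H=P+A^\top RA\succ0$. Following \cite{source}, a \emph{state} is a pair $u=(x,v)$. The unconstrained \emph{Moreau slack} $v$ encodes
\begin{equation}
 s=p_{\mu,R}(v):=\underset{\sigma}{\arg\min}\bigl\{\mu F(\sigma)+\tfrac12\|\sigma-v\|_R^2\bigr\},\qquad y=R(s-v).
 \label{eq:recover}
\end{equation}
This pair satisfies $y=-\mu\nabla F(s)$ and $v=s-R^{-1}y$. The \emph{doubled splitting step} is $T_\mu(u)=(x+\Delta x,\,v+2\Delta v)$, where
\begin{equation}
 \begin{bmatrix}P+M&-A^\top R\\A&I\end{bmatrix}
 \begin{bmatrix}\Delta x\\\Delta v\end{bmatrix}
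 =-\res_\mu(u),\qquad
 \res_\mu(u):=\begin{bmatrix}Px+q+A^\top y\\Ax+s-b\end{bmatrix}.
 \label{eq:step}
\end{equation}
The matrix is nonsingular and does not depend on $\mu$ or $u$. One step costs a proximal evaluation and a solve with stored factors. The only fixed point of $T_\mu$ is the encoded central point
\[
 u(\mu)=\bigl(x(\mu),\,s(\mu)-R^{-1}y(\mu)\bigr).
\]

The correspondence in \cite[Prop.~1]{source} states that, if $R=\mu\nabla^2F(s)$ at the current slack, then
\begin{equation}
 T_\mu(u)=u-\bigl(D\res_\mu(u)+\diag(M,0)\bigr)^{-1}\res_\mu(u).
 \label{eq:source}
\end{equation}
By \eqref{eq:facts}, matching gives $Rs=y$. A freshly matched state therefore always has $v=0$.

\subsection{Two ways of measuring the path}

Let $B=\mu\nabla^2F(s(\mu))$. Differentiating \eqref{eq:central} gives
\begin{equation}
 (P+A^\top BA)\,\mu x'=-A^\top y,\qquad s'=-Ax'.
 \label{eq:tangent}
\end{equation}
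Hence $\|\mu s'\|_B^2\le\ip{\mu s'}{y}\le\sqrt{\nu\mu}\,\|\mu s'\|_B$. The speed in the Hessian norm thus satisfies $\|\mu s'\|_s\le\sqrt\nu$, and
\begin{equation}
 \log(\mu_+/\mu_-)\le\Lambda[\mu_-,\mu_+]\le\sqrt\nu\log(\mu_+/\mu_-).
 \label{eq:length-bounds}
\end{equation}
For nonzero $g$ in the dual cone, $\bigl|\frac{d}{d\mu}\log\ip{g}{s(\mu)}\bigr|\le|s'|_s$. Integrating this inequality for every such $g$ yields
\begin{equation}
 |s(\mu_-)-s(\mu_+)|_{s(\mu_+)}\le e^{\Lambda[\mu_-,\mu_+]}-1.
 \label{eq:length-distance}
\end{equation}

We need the weaker norm $|\cdot|_s$ to control the barrier. For $\gamma\ge1$, call $F$ \emph{$\gamma$-regular} if it is real analytic on $\inter K$ and
\begin{equation}
 \bigl|D^{r+2}F(s)[h^r,g,g]\bigr|\le(r+1)!\,(\gamma|h|_s)^r\,\|g\|_s^2
 \label{eq:regular}
\end{equation}
for all $r\ge1$, $s\in\inter K$ and $h,g\in\R^m$. The usual barriers for linear, second-order cone and semidefinite programming have $\gamma=1$ in every dimension (Section~\ref{sec:cones}). From now on $F$ is $\gamma$-regular and
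\[
 \rho:=\frac1{32\gamma}.
\]
Summing the Taylor series of the Hessian along a segment, and using $\sum_{r\ge1}(r+1)8^{-r}=15/49<1/3$, gives
\begin{equation}
 |h|_s\le4\rho\quad\Longrightarrow\quad
 \tfrac23\nabla^2F(s)\preceq\nabla^2F(s+h)\preceq\tfrac43\nabla^2F(s).
 \label{eq:stable}
\end{equation}

\section{A frozen metric and a long-range correspondence}
\label{sec:main}

\subsection{Matching curvature on a Thompson ball}

Choose an \emph{anchor} $(\mu_\circ,s_\circ)$, with $\mu_\circ>0$ and $s_\circ\in\inter K$, and freeze
\begin{equation}
 R=\mu_\circ\nabla^2F(s_\circ),\qquad 0\preceq M\preceq\theta H.
 \label{eq:metric}
\end{equation}
The fixed number $\theta\ge1$ bounds the regularisation relative to the primal curvature. We measure states in the computable norm
\begin{equation}
 \nrm{(x,v)}^2=\bigl(3\|v\|_R^2+2\|x\|_H^2+8\|x\|_M^2\bigr)/\mu_\circ.
 \label{eq:norm}
\end{equation}
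For two states at the same $\mu$, convexity of $F$ gives $\ip{\delta s}{\delta y}\le0$. Therefore
\begin{equation}
 \|\delta s\|_R^2+\|\delta y\|_{R^{-1}}^2\le\|\delta v\|_R^2,
 \qquad |\delta s|_{s_\circ}\le\|\delta s\|_{s_\circ}\le\nrm{\delta u}.
 \label{eq:firm}
\end{equation}
Moreover, \eqref{eq:stable} shows that
\begin{equation}
 \tfrac12\mu_\circ\le\mu\le\mu_\circ,\quad|s-s_\circ|_{s_\circ}\le4\rho
 \quad\Longrightarrow\quad \tfrac13R\preceq\mu\nabla^2F(s)\preceq\tfrac43R.
 \label{eq:ball}
\end{equation}

\begin{proposition}[Finite curvature matching]
\label{prop:contract}
Assume \eqref{eq:metric}. Let $\mu\in[\mu_\circ/2,\mu_\circ]$, $0<\tau\le\rho$ and $\ell=\lceil10\theta\log(20\theta/\tau)\rceil$.
\begin{enumerate}
\item[(i)] On the set of states with $|p_{\mu,R}(v)-s_\circ|_{s_\circ}\le4\rho$, the map $T_\mu$ is Lipschitz in $\nrm{\cdot}$ with constant $1-1/(10\theta)$.
\item[(ii)] Every state that passes the test
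\begin{equation}
 |p_{\mu,R}(v)-s_\circ|_{s_\circ}\le3\rho,\qquad \nrm{T_\mu(u)-u}\le\frac{\tau}{10\theta}
 \label{eq:test}
\end{equation}
satisfies $\nrm{u-u(\mu)}\le\tau$.
\item[(iii)] If $|s(\mu)-s_\circ|_{s_\circ}\le2\rho$ and $\nrm{u-u(\mu)}\le\rho$, then $T_\mu^\ell(u)$ passes \eqref{eq:test}.
\end{enumerate}
\end{proposition}

\emph{Proof.} Take two states in the set in (i). Let $\bar B$ be the average of $\mu\nabla^2F$ over the segment joining their slacks, so that $\delta y=-\bar B\delta s$. The reflected variable $w=s+R^{-1}y$ then satisfies
\begin{equation}
 \delta w=C\,\delta v,\qquad C=(R+\bar B)^{-1}(R-\bar B).
 \label{eq:secant}
\end{equation}
The matrix $C$ is self-adjoint for the $R$-inner product, and \eqref{eq:ball} places its eigenvalues in $[-1/7,1/2]$. Thus $\|\delta w\|_R\le\frac12\|\delta v\|_R$.

Write $(x^+,v^+)=T_\mu(u)$, $\hat s=s+\Delta v$ and $\hat y=y-R\Delta v$. By \eqref{eq:step},
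\[
 \hat s=b-Ax^+,\qquad Px^++q+M(x^+-x)+A^\top\hat y=0,
\]
while $w=\hat s+R^{-1}\hat y$ and $v^+=\hat s-R^{-1}\hat y$. Consequently,
\[
 \|\delta w\|_R^2-\|\delta v^+\|_R^2=4\ip{\delta\hat s}{\delta\hat y}
 \ge4\|\delta x^+\|_P^2+2\|\delta x^+\|_M^2-2\|\delta x\|_M^2.
\]
Since $-A\delta x^+=\frac12(\delta w+\delta v^+)$, we also have
\[
 \|\delta x^+\|_H^2\le\|\delta x^+\|_P^2+\tfrac12\|\delta w\|_R^2+\tfrac12\|\delta v^+\|_R^2.
\]
Combining four times the first inequality with twice the second gives
\[
 \mu_\circ\nrm{\delta u^+}^2\le5\|\delta w\|_R^2+8\|\delta x\|_M^2
 \le\tfrac54\|\delta v\|_R^2+\frac{4\theta}{4\theta+1}\bigl(2\|\delta x\|_H^2+8\|\delta x\|_M^2\bigr),
\]
where the last step uses $M\preceq\theta H$. As $5/12\le4\theta/(4\theta+1)\le(1-1/(10\theta))^2$, this proves (i).

For (ii), \eqref{eq:firm} shows that (i) applies on the closed ball of radius $\tau$ about $u$. The second condition in \eqref{eq:test} makes $T_\mu$ map this ball into itself. The ball therefore contains a fixed point, which must be $u(\mu)$.

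For (iii), apply (i) on the ball of radius $\rho$ about $u(\mu)$. The iterates remain there, which gives the first condition in \eqref{eq:test}. After $\ell$ steps the error is at most $\tau/(20\theta)$, and the fixed-point residual is at most twice the error. \hfill$\square$

\medskip
When the two states coalesce at the anchor, \eqref{eq:secant} gives $C=0$, that is, $Dp_{\mu,R}=I/2$. This is the identity behind \eqref{eq:source}. Proposition~\ref{prop:contract} keeps the factors useful throughout a Thompson ball. However, part (iii) still needs a starting state that is accurate in the Hessian norm, and on the orthant the ball has Hessian radius of order $\sqrt m$. We must therefore predict the path much more accurately than its Thompson length seems to allow.

\subsection{Approximating short arcs by polynomials}

Fix $\bar\mu>0$. For the analysis only, match the curvature at the exact central point:
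\[
 \bar s=s(\bar\mu),\qquad \bar R=\bar\mu\nabla^2F(\bar s),\qquad \bar H=P+A^\top\bar RA.
\]
For $\mu=\bar\mu(1-t)$, define
\begin{equation}
 z(t)=s(\mu)-\bar s,\qquad \omega(t)=z(t)+\bar R^{-1}\bigl(y(\mu)-y(\bar\mu)\bigr).
 \label{eq:omega}
\end{equation}
The two affine equations in \eqref{eq:central} determine the whole displacement from $\omega$. With $\Pi=A\bar H^{-1}A^\top\bar R$, they give
\begin{equation}
 x(\mu)-x(\bar\mu)=-\bar H^{-1}A^\top\bar R\omega,\qquad
 z=\Pi\omega,\qquad y(\mu)-y(\bar\mu)=\bar R(I-\Pi)\omega.
 \label{eq:linear}
\end{equation}
The matrix $\Pi$ is self-adjoint for the $\bar R$-inner product, with spectrum in $[0,1]$. It is therefore nonexpansive in $\|\cdot\|_{\bar s}$. Its norm for $|\cdot|_{\bar s}$ may be large, and the next proof avoids using that norm.

\begin{proposition}[Short arcs are nearly polynomial]
\label{prop:approx}
Let $k\ge1$ be an integer and $\eta=8^{-k-2}/\gamma$. Suppose that $\bar t>0$ and $\Lambda[\bar\mu(1-\bar t),\bar\mu]\le\eta/2$. Then $\|\omega(t)\|_{\bar s}\le2t\sqrt\nu$ on $[0,\bar t]$, and for every integer $N\ge0$,
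\begin{equation}
 \boxed{E_N:=\min_{\deg\pi\le N}\ \max_{0\le t\le\bar t}\|\omega(t)-\pi(t)\|_{\bar s}\le\frac{\sqrt\nu}{(N+1)^k}.}
 \label{eq:approx}
\end{equation}
Furthermore, let $J\ge1$, $t_0>0$ and $t_j=t_0e^{j/J}$ for $j\in\mathbb Z$. Whenever $t_j\le\bar t$,
\begin{equation}
 \Bigl\|\sum_{i=0}^k(-1)^i\binom ki\omega(t_{j-i})\Bigr\|_{\bar s}\le3\sqrt\nu\,(8/J)^{k/3}.
 \label{eq:difference}
\end{equation}
\end{proposition}

We use two classical facts about $\R^m$-valued functions on $[0,\bar t]$; see \cite{dl}. Both hold for \emph{every} norm on $\R^m$.
\begin{itemize}
\item For each integer $d\ge0$, the de la Vall\'ee Poussin operator $V_d$ is linear, maps continuous functions to polynomials of degree at most $2d$, fixes polynomials of degree at most $d$, and satisfies $\max\|V_dz\|\le3\max\|z\|$.
\item A polynomial of degree at most $N$ satisfies Markov's inequality, $\max\|\pi'\|\le(2N^2/\bar t)\max\|\pi\|$.
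\end{itemize}
Here $V_d$ averages the Chebyshev partial sums of orders $d,\ldots,2d$, so it does not depend on the norm. The vector statements follow from the scalar ones by applying linear functionals.

\medskip
\emph{Proof.} We omit the subscript $\bar s$ from both norms. By \eqref{eq:length-bounds} and \eqref{eq:length-distance}, $\bar t\le\eta$ and $|z(t)|\le\eta$. For $r\ge2$, define the homogeneous polynomial map
\[
 G_r(h)=\frac1{r!}\nabla^2F(\bar s)^{-1}D^{r+1}F(\bar s)[h^r,\cdot\,].
\]
Its derivative is self-adjoint for the Hessian inner product. By \eqref{eq:regular}, that derivative has norm at most $r(\gamma|h|)^{r-1}$. Hence
\begin{equation}
 \|G_r(h)-G_r(\tilde h)\|\le r\bigl(\gamma\max\{|h|,|\tilde h|\}\bigr)^{r-1}\|h-\tilde h\|.
 \label{eq:tame}
\end{equation}
Expanding $y=-\mu\nabla F(\bar s+z)$ and using \eqref{eq:facts} gives
\[
 \bar R^{-1}y(\mu)=(1-t)\Bigl(\bar s-z-\sum_{r\ge2}G_r(z)\Bigr).
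\]
Because the metric is matched, the leading term in $z$ cancels in \eqref{eq:omega}:
\begin{equation}
 \omega(t)=-t\bar s+tz(t)-(1-t)\sum_{r\ge2}G_r(z(t)).
 \label{eq:fixed}
\end{equation}
We have $\|z\|\le\|\omega\|$ by \eqref{eq:linear}, and $\gamma\eta\le1/512$. Thus \eqref{eq:tame} with $\tilde h=0$ gives $\|\omega\|\le t\sqrt\nu+\frac12\|\omega\|$. This proves the pointwise bound, and also $E_0\le\max\|\omega\|\le\sqrt\nu$.

We prove \eqref{eq:approx} by induction on $N$. For $N\ge1$ and $r\ge1$, put $d_r=\lfloor(N-1)/(2r)\rfloor$ and $z_r=V_{d_r}z$. Then
\[
 d_r<N,\qquad d_r+1\ge\frac N{2r}\ge\frac{N+1}{4r}.
\]
Since $z=\Pi\omega$, some polynomial of degree at most $d_r$ is within $E_{d_r}$ of $z$. Applying the bound on $V_{d_r}$ once in each norm gives
\begin{equation}
 |z_r(t)|\le3\eta,\qquad
 \|z(t)-z_r(t)\|\le4E_{d_r}\le4(4r)^k\frac{\sqrt\nu}{(N+1)^k}.
 \label{eq:both}
\end{equation}
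Now set
\[
 \pi(t)=-t\bar s+tz_1(t)-(1-t)\sum_{r\ge2}G_r(z_r(t)).
\]
The term containing $z_r$ has degree at most $1+2rd_r\le N$. The series converges uniformly because $3\gamma\eta<1$, so $\pi$ is a polynomial of degree at most $N$. Subtract it from \eqref{eq:fixed} and use \eqref{eq:tame} and \eqref{eq:both}:
\[
 E_N\le\frac{4\sqrt\nu}{(N+1)^k}\Bigl(4^k\eta+\sum_{r\ge2}r(4r)^k(3\gamma\eta)^{r-1}\Bigr).
\]
For $r\ge2$ we have $r\le2^{r-1}$ and $4r\le8^{r-1}$. Since $8^k\gamma\eta=1/64$, the bracket is at most
\[
 \frac1{128}+\sum_{r\ge2}\Bigl(\frac3{32}\Bigr)^{r-1}=\frac1{128}+\frac3{29}<\frac14.
\]
This completes the induction.

For \eqref{eq:difference}, take $N=\lfloor J^{1/3}\rfloor$ and a best approximation $\pi$, so that $\max\|\pi\|\le2\sqrt\nu$. The operator $t\,d/dt$ does not increase the degree, and by Markov's inequality it has norm at most $2N^2$ on polynomials of degree at most $N$. The $k$th derivative of $\sigma\mapsto\pi(t_0e^{\sigma/J})$ is therefore bounded by $2\sqrt\nu(2N^2/J)^k$ for $\sigma\le j$. The same bound holds for its $k$th backward difference at $j$. The remainder $\omega-\pi$ contributes at most $2^kE_N$, and the two contributions sum to at most $3\sqrt\nu(2J^{-1/3})^k$. \hfill$\square$

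\subsection{Extrapolating Moreau slacks and following the path}

The left side of \eqref{eq:difference} is the error made in predicting one value from the previous $k$. Such a prediction is always an admissible state, because the Moreau slack is unconstrained. Fix an integer $k\ge1$ and set
\begin{equation}
 \eta=\frac{8^{-k-2}}{\gamma},\qquad
 \tau=\frac{\eta}{2\sqrt\theta},\qquad
 t_0=\frac{\eta}{8\sqrt{\theta\nu}},\qquad
 J=8\bigl(2^{11}\gamma\sqrt{\theta\nu}\bigr)^{3/k}.
 \label{eq:parameters}
\end{equation}
Let $t_j=t_0e^{j/J}$, and take $\ell$ from Proposition~\ref{prop:contract}. Note that $\eta=8^{-k}\rho/2\le\rho/16$.

\paragraph{The method.}
The input consists of $\mu_{\max}>\mu_{\min}>0$, a point $x^{\rm in}$ and a slack $s^{\rm in}\in\inter K$. Take the anchor $(\mu_{\max},s^{\rm in})$, choose $R$ and $M$ as in \eqref{eq:metric}, and factorise. The method proceeds in \emph{sweeps}, the first of which starts from $\bar\mu=\mu_{\max}$ and $\bar u=T_{\mu_{\max}}^\ell(x^{\rm in},0)$.

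A sweep from $(\bar\mu,\bar u)$ uses the nodes $\mu_j=\bar\mu(1-t_j)$ and the initial history $u_j=\bar u$ for $j\le0$. For $j=1,2,\ldots$, compute
\begin{equation}
 \boxed{\hat u_j=\sum_{i=1}^k(-1)^{i+1}\binom ki u_{j-i},\qquad u_j=(x_j,v_j)=T_{\mu_j}^\ell(\hat u_j),}
 \label{eq:method}
\end{equation}
and $s_j=p_{\mu_j,R}(v_j)$. Then apply the first of the following rules whose condition holds, or continue to $j+1$ if none does.
\begin{enumerate}
\item \emph{Reject.} If $u_j$ fails \eqref{eq:test} at $\mu_j$, start a new sweep from $(\mu_{j-1},u_{j-1})$ with the same factors.
\item \emph{Stop.} If $\mu_j\le\mu_{\min}$, return $(\mu_j,u_j)$.
\item \emph{Refresh.} If $\mu_j<\frac34\mu_\circ$ or $|s_j-s_\circ|_{s_\circ}>\rho$, make $(\mu_j,s_j)$ the anchor. Choose new $R$ and $M$ as in \eqref{eq:metric}, factorise, and start a new sweep from $(\mu_j,(x_j,0))$.
\end{enumerate}
The proof shows that the first node of a sweep is never rejected.

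\begin{proposition}[Curvature matching along the central path]
\label{prop:main}
Let $F$ be $\gamma$-regular, and suppose that the input satisfies $\nrm{(x^{\rm in},0)-u(\mu_{\max})}\le\rho$. Put $\Lambda=\Lambda[\mu_{\min},\mu_{\max}]$ and $\Gamma=2\gamma^2\theta\nu$. Then the method stops at some $\mu\le\mu_{\min}$ with a state $u=(x,v)$ satisfying
\[
 \nrm{u-u(\mu)}\le\tau,\qquad b-Ax\in\inter K,\qquad f(x)-f_*\le2\nu\mu_{\min},
\]
where $f_*$ is the optimal value of \eqref{eq:P}.

Successive refreshes are separated by an arc of Thompson length at least $1/(128\gamma)$. In particular, the number of factorisations is at most
\begin{equation}
 \boxed{2+128\gamma\Lambda.}
 \label{eq:factorisations}
\end{equation}
The number of splitting steps is
\begin{equation}
 O\Bigl(\gamma\theta\,(1+\Lambda)\,k\,8^k\,\Gamma^{3/(2k)}(k+\log\Gamma)^2\Bigr).
 \label{eq:steps-k}
\end{equation}
For $k=\lceil\sqrt{\log\Gamma}\rceil$, this is
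\begin{equation}
 \boxed{\gamma\theta\,(1+\Lambda)\exp\bigl(O(\sqrt{\log\Gamma})\bigr).}
 \label{eq:steps}
\end{equation}
The implied constants are absolute.
\end{proposition}

\emph{Proof.} We show by induction that every sweep starts with
\begin{equation}
 \tfrac34\mu_\circ\le\bar\mu\le\mu_\circ,\qquad
 |s(\bar\mu)-s_\circ|_{s_\circ}\le\tfrac32\rho,\qquad
 \nrm{\bar u-u(\bar\mu)}\le2\eta.
 \label{eq:invariant}
\end{equation}
For the first sweep, this follows from $p_{\mu_\circ,R}(0)=s_\circ$, \eqref{eq:firm} and Proposition~\ref{prop:contract}.

Consider a sweep satisfying \eqref{eq:invariant}. All its computed nodes lie in $[\mu_\circ/2,\mu_\circ]$. This is immediate for $j=1$. For $j\ge2$, we have $\mu_{j-1}\ge\frac34\mu_\circ$, and
\[
 \mu_{j-1}-\mu_j=(e^{1/J}-1)(\bar\mu-\mu_{j-1})\le\mu_\circ/4.
\]
By Proposition~\ref{prop:contract}(ii), every node that is not rejected has error at most $\tau$.

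\smallskip
\emph{Step 1: a node with $\Lambda[\mu_j,\bar\mu]\le\eta/2$ is not rejected.}
Apply Proposition~\ref{prop:approx} with $\bar t=t_j$. By \eqref{eq:linear}, $u(\bar\mu(1-t))-u(\bar\mu)=\mathcal L\omega(t)$, where
\[
 \mathcal L h=\bigl(-\bar H^{-1}A^\top\bar Rh,\ \Pi h-R^{-1}\bar R(I-\Pi)h\bigr).
\]
From \eqref{eq:ball} and \eqref{eq:invariant} we have $\frac13R\preceq\bar R\preceq\frac43R$. The first block of $\mathcal Lh$ thus has $H$-norm at most $\sqrt3\|h\|_{\bar R}$. The second has $R$-norm at most $(\sqrt3+\sqrt{4/3})\|h\|_{\bar R}\le3\|h\|_{\bar R}$. Hence
\[
 \nrm{\mathcal Lh}\le\sqrt{27+30\theta}\,\|h\|_{\bar s}\le8\sqrt\theta\,\|h\|_{\bar s}.
\]
For $i\le0$, this gives $\nrm{u(\mu_i)-u(\bar\mu)}\le16\sqrt{\theta\nu}\,t_0=2\eta$. Every history entry $u_i$, $i<j$, is therefore within $4\eta$ of $u(\mu_i)$. Using \eqref{eq:difference} and \eqref{eq:parameters},
\[
 \nrm{\hat u_j-u(\mu_j)}\le2^k\cdot4\eta+24\sqrt{\theta\nu}\,(8/J)^{k/3}
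 =2\cdot4^{-k}\rho+\frac{24}{2^{11}\gamma}\le\rho.
\]
Also, \eqref{eq:gauge-change} and \eqref{eq:length-distance} give $|s(\mu_j)-s_\circ|_{s_\circ}\le\frac32\rho+2\eta\le2\rho$. Proposition~\ref{prop:contract}(iii) now shows that $u_j$ passes the test.

By \eqref{eq:length-bounds}, the hypothesis of this step holds whenever $t_j\le\eta/(4\sqrt\nu)$. In particular, it holds for $j=1$.

\smallskip
\emph{Step 2: the next sweep satisfies \eqref{eq:invariant}.}
After a rejection, the next sweep starts from a node that passed the test and did not trigger a refresh. Thus \eqref{eq:invariant} follows from \eqref{eq:firm} and $\tau\le\rho/32$.

After a refresh at $(\mu_j,s_j)$, mark the new quantities by primes. By \eqref{eq:ball}, $\frac13R\preceq R'\preceq\frac43R$. Re-encoding does not change the errors $\delta x,\delta s,\delta y$ relative to the central point at $\mu_j$. By \eqref{eq:firm} and the Cauchy--Schwarz inequality,
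\[
 \|\delta v'\|_{R'}^2\le\bigl(\sqrt{4/3}\,\|\delta s\|_R+\sqrt3\,\|\delta y\|_{R^{-1}}\bigr)^2\le\tfrac{13}3\|\delta v\|_R^2.
\]
In addition, $2\|\delta x\|_{H'}^2+8\|\delta x\|_{M'}^2\le\frac{40}3\theta\|\delta x\|_H^2$ and $\mu_j\ge\mu_\circ/2$. The squared norm \eqref{eq:norm} therefore grows by a factor of at most $40\theta/3$. The new error is at most $4\sqrt\theta\,\tau=2\eta$. By \eqref{eq:firm}, the new anchor satisfies
\begin{equation}
 |s(\mu_\circ)-s_\circ|_{s_\circ}\le2\eta\le\rho/8,
 \label{eq:anchor}
\end{equation}
and \eqref{eq:invariant} follows.

\smallskip
\emph{Step 3: counting factorisations.}
Suppose that the anchor was created by a refresh and that the next refresh occurs at $\mu_j$. If $\mu_j<\frac34\mu_\circ$, then $\Lambda[\mu_j,\mu_\circ]\ge\log(4/3)$. Otherwise \eqref{eq:anchor} gives
\[
 |s(\mu_j)-s(\mu_\circ)|_{s_\circ}\ge\rho-\tau-\rho/8\ge\tfrac34\rho.
\]
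By \eqref{eq:gauge-change}, this difference has norm at least $\rho/2$ in $|\cdot|_{s(\mu_\circ)}$. Then \eqref{eq:length-distance} gives $\Lambda[\mu_j,\mu_\circ]\ge\log(1+\rho/2)$. In both cases the length is at least $\rho/4=1/(128\gamma)$. All refreshes occur in $(\mu_{\min},\mu_{\max})$, so there are at most $1+128\gamma\Lambda$ of them. Adding the initial factorisation proves \eqref{eq:factorisations}.

\smallskip
\emph{Step 4: counting splitting steps.}
Partition $(\mu_{\min},\mu_{\max}]$ into $\lceil2\Lambda/\eta\rceil$ intervals $(\mu_-,\mu_+]$ of Thompson length at most $\eta/2$. Each has $\mu_+-\mu_-\le\eta\mu_-$. Suppose that a sweep starts at $\bar\mu\in(\mu_-,\mu_+]$ and rejects node $j$. Step~1 implies that $\mu_j<\mu_-$ and $t_j>\eta/(4\sqrt\nu)$. Since $\bar\mu-\mu_{j-1}=e^{-1/J}(\bar\mu-\mu_j)$, the next sweep starts at a parameter satisfying
\[
 \mu_{j-1}-\mu_-\le\frac{\bar\mu-\mu_-}{J},\qquad
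 \bar\mu-\mu_{j-1}>\frac{\eta\mu_-}{8\sqrt\nu}.
\]
Starting parameters decrease, and $J^k\ge8\sqrt\nu$. After $k$ such sweeps, the first inequality leaves a distance of at most $\eta\mu_-/(8\sqrt\nu)$ to $\mu_-$. By the second inequality, one more such sweep leaves the interval. Hence at most $k+1$ sweeps start in each interval and end in rejection. Together with Step~3, this bounds the total number of sweeps by
\[
 (k+1)\lceil2\Lambda/\eta\rceil+2+128\gamma\Lambda=O\bigl(\gamma k8^k(1+\Lambda)\bigr).
\]
Node $j$ is computed only if $t_{j-1}\le1/4$. A sweep therefore has at most $1+J\log(1/t_0)$ nodes, and each costs $\ell+1$ steps including the test. Finally,
\[
 J=O(\Gamma^{3/(2k)}),\qquad \log(1/t_0)=O(k+\log\Gamma),\qquad \ell=O\bigl(\theta(k+\log\Gamma)\bigr).
\]
This proves termination and \eqref{eq:steps-k}, and \eqref{eq:steps} follows by substitution.

\smallskip
\emph{Step 5: the output.}
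The last node passed the test, so its error is at most $\tau$. With $\delta x=x-x(\mu)$, we get $\|\delta x\|_H^2\le\tau^2\mu_\circ/2\le\tau^2\mu$ and $\|A\delta x\|_{s_\circ}\le\tau$. Therefore $|b-Ax-s_\circ|_{s_\circ}\le3\rho+2\tau<1$, which gives strict feasibility. By \eqref{eq:central} and \eqref{eq:stable},
\[
 f(x)-f(x(\mu))=-\ip{y(\mu)}{A\delta x}+\tfrac12\|\delta x\|_P^2
 \le\sqrt{4\nu/3}\,\mu\tau+\tfrac12\mu\tau^2\le\nu\mu.
\]
The central point has duality gap $\ip{s(\mu)}{y(\mu)}=\nu\mu$, which gives the objective bound. \hfill$\square$

\paragraph{Interpreting the counts.}
Using \eqref{eq:source} at every step makes the numbers of factorisations and Newton steps equal. In Proposition~\ref{prop:main}, one factorisation serves an arc on which the fixed short-step schedule can take order $\sqrt\nu$ Newton steps, and $\nu^{o(1)}$ splitting steps suffice per unit of Thompson length. The regulariser affects only the second count. In particular, a simplified primal solve as in \cite[Sec.~4.2]{source}, with $H\preceq H+M\preceq(1+\theta)H$, leaves \eqref{eq:factorisations} unchanged.

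\section{Consequences and limits}
\label{sec:consequences}

We first verify the regularity assumption for the usual cones. We then compare $\Lambda$ with existing measures of the path, and finally examine the remaining factor $\nu^{o(1)}$.

\subsection{Which cones are covered?}
\label{sec:cones}

A homogeneous polynomial $\mathsf p$ is \emph{hyperbolic} in a direction $s$ if $\mathsf p(s)>0$ and $t\mapsto\mathsf p(ts+h)$ has only real roots for every $h$. The component of $\{\mathsf p\ne0\}$ containing $s$ is the interior of its hyperbolicity cone. The polynomial is hyperbolic in every direction of this component, and $-\log\mathsf p$ is a logarithmically homogeneous self-concordant barrier with $\nu=\deg\mathsf p$ \cite{guler}. These \emph{hyperbolic barriers} include the standard barriers of all symmetric cones.

\begin{proposition}[Regular barriers]
\label{prop:regular}
Every hyperbolic barrier of a proper cone is $1$-regular. The exponential cone barrier
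\[
 F(s)=-\log\psi(s)-\log s_2-\log s_3,\qquad \psi(s)=s_2\log(s_3/s_2)-s_1,
\]
is $3000$-regular. On a product of cones, a sum of $\gamma$-regular barriers is $\gamma$-regular.
\end{proposition}

\emph{Proof.} The Lax conjecture, proved in \cite{lpr} from \cite{hv}, states the following. A homogeneous polynomial of degree $\nu$ in three variables that is hyperbolic in direction $(1,0,0)$, and equals one there, has the form $\det(\alpha I+tY+t'Z)$ for real symmetric $\nu\times\nu$ matrices $Y,Z$. Apply this to $\mathsf p(\alpha s+th+t'g)/\mathsf p(s)$, and choose an orthonormal basis in which $Y=\diag(\lambda_i)$. Since $s+th\in\inter K$ whenever $|t|\,|h|_s<1$, we have $|\lambda_i|\le|h|_s$. Moreover,
\[
 D^2F(s+th)[g,g]=\sum_{i,j}\frac{Z_{ij}^2}{(1+t\lambda_i)(1+t\lambda_j)}.
\]
The coefficient of $t^r$ has modulus at most $(r+1)|h|_s^r\|g\|_s^2$. This is \eqref{eq:regular} with $\gamma=1$.

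For the exponential cone, let $h$ be complex and put $\beta_i=h_i/s_i$ for $i=2,3$. Writing $\psi=\psi(s)$, the Hermitian extension of the Hessian norm is
\[
 \|h\|_s^2=\frac{|D\psi(s)[h]|^2}{\psi^2}+\frac{s_2}{\psi}|\beta_3-\beta_2|^2+|\beta_2|^2+|\beta_3|^2.
\]
Suppose $\|h\|_s\le1/5$. Then $\chi=(\beta_3-\beta_2)/(1+\beta_2)$ has modulus at most $1/2$, and
\[
 \psi(s+h)=\psi+D\psi(s)[h]+s_2(1+\beta_2)\bigl(\log(1+\chi)-\chi\bigr).
\]
Since $|\log(1+\chi)-\chi|\le|\chi|^2$, we obtain $|\psi(s+h)/\psi-1|\le\frac15+\frac1{20}=\frac14$. Thus $F(s+h)-F(s)$ is holomorphic on this ball, with modulus at most $\log\frac43+2\log\frac54<1$. Cauchy's estimate on a bidisc of radius $1/10$ now gives, for real $h,g$,
\[
 |D^{r+2}F(s)[h^r,g,g]|\le2\,r!\,10^{r+2}\|h\|_s^r\|g\|_s^2.
\]
Here $\|h\|_s\le3|h|_s$ by \eqref{eq:facts}, and $200\cdot30^r\le(r+1)3000^r$ for $r\ge1$.

On a product, $|h|_s$ is the maximum over the blocks and $\|g\|_s^2$ is the sum. Adding the inequalities \eqref{eq:regular} proves the last claim. \hfill$\square$

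\medskip
The matched metric keeps the recovery \eqref{eq:recover} simple for the usual cones. It is block diagonal on a product. For a semidefinite block, congruence by $S_\circ^{-1/2}$ reduces recovery to $\hat S-(\mu/\mu_\circ)\hat S^{-1}=\hat V$, which takes one eigendecomposition. For a general hyperbolicity cone, we count the proximal map and $|\cdot|_s$ as oracles.

\subsection{How much is gained over Newton-based bounds?}

By \eqref{eq:length-bounds}, for fixed $\gamma$ the factorisation count \eqref{eq:factorisations} is never of larger order than the short-step bound. A similar comparison holds with the curvature integral. For a linear program, let $d_i=\mu s_i'/s_i$. Since $s_iy_i=\mu$, the curvature of \cite{ssz,zs} is
\[
 \kappa(\mu)=\Bigl(\sum_i(\mu s_i'y_i')^2\Bigr)^{1/4}=\Bigl(\sum_id_i^2(1-d_i)^2\Bigr)^{1/4}.
\]
As $|d_i|\le1+|d_i(1-d_i)|^{1/2}$, we have
\begin{equation}
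 \Lambda\le\log\frac{\mu_{\max}}{\mu_{\min}}+\int_{\mu_{\min}}^{\mu_{\max}}\kappa(\mu)\frac{d\mu}\mu.
 \label{eq:curvature}
\end{equation}
The right side is the quantity that bounds the number of predictor--corrector iterations in those works.

The gap in \eqref{eq:curvature} can be polynomial. Take $m/2$ copies of $\min\{x:-1\le x\le1\}$, for which $x(\mu)=\mu-\sqrt{1+\mu^2}$. On $[1,2]$ the values $d_i$ do not depend on $m$, and half of them are negative. Thus $\Lambda=\Theta(1)$, whereas the curvature integral is $\Theta(m^{1/4})$ and the short-step bound is $\Theta(m^{1/2})$.

Short paths also occur for coupled problems. Let $A=\diag(A_1,\ldots,A_N)$ and $K=K_1\times\cdots\times K_N$, where each block has a $\gamma$-regular barrier with parameter at most $\nu_0$. Suppose that $P_{ii}\succ0$ and, for some $\sigma\in(0,1]$,
\[
 \sum_{j\ne i}\bigl\|P_{ii}^{-1/2}P_{ij}P_{jj}^{-1/2}\bigr\|_2\le1-\sigma\qquad\text{for every }i.
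\]
With $H_i=P_{ii}+A_i^\top B_iA_i\succeq P_{ii}$, block $i$ of \eqref{eq:tangent} gives
\[
 \|\mu x_i'\|_{H_i}\le\sqrt{\nu_0\mu}+(1-\sigma)\max_j\|\mu x_j'\|_{H_j}.
\]
Hence $|\mu s'|_s\le\max_i\|\mu s_i'\|_{s_i}\le\sqrt{\nu_0}/\sigma$, for arbitrary $A_i$, $b$ and $q$. For fixed $\nu_0,\sigma,\gamma,\theta$, the method uses $O(1)$ factorisations and $N^{o(1)}$ splitting steps per halving of $\mu$. The short-step bound for the same problem is of order $\sqrt N$.

\subsection{Can the remaining dependence on \texorpdfstring{$\nu$}{nu} be removed?}

It cannot be removed from polynomial prediction of the path. Define a \emph{polynomial tracking} to consist of a continuous monotone map $\mu(\cdot)$ from $[0,1]$ onto $[\mu_{\min},\mu_{\max}]$, a finite partition of $[0,1]$ into intervals, and a vector polynomial $\pi_i$ on each interval, such that
\[
 \|\pi_i(t)-s(\mu(t))\|_{s(\mu(t))}\le1
\]
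throughout that interval. Its \emph{size} is $\sum_i(1+\deg\pi_i)$.

\begin{proposition}[Sharpness for polynomial tracking]
\label{prop:lower}
For fixed $\gamma$, every arc of Thompson length $\Lambda$ has a polynomial tracking of size $(1+\Lambda)\exp(O(\sqrt{\log2\nu}))$. Conversely, for arbitrarily large $\nu$ there is a strictly convex quadratic program over $\R_+^\nu$, with an arc of length $\Lambda\le1$, for which every polynomial tracking has size at least $\frac12\,2^{\sqrt{\log\nu}/5}$.
\end{proposition}

The example is a chain of groups of constraints, in which each group drives a much smaller one at twice its own frequency. Steering a central path by repeating constraints is an idea from the redundant Klee--Minty constructions \cite{dnt}.

\medskip
\emph{Proof.} For the upper bound, split the arc into $\lceil2\Lambda/\eta\rceil$ pieces as in Proposition~\ref{prop:approx}. On each, take $N+1=\lceil(2\sqrt\nu)^{1/k}\rceil$ and use $\bar s+\Pi\pi$, where $\pi$ attains $E_N\le1/2$. By \eqref{eq:stable}, this is a polynomial tracking. The choice $k=\lceil\sqrt{\log2\nu}\rceil$ gives the stated size.

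For the lower bound, fix an integer $N\ge3$ and put $a=20^{-N}$. Divide the coordinates into groups $j=0,\ldots,N$ of sizes $m_j=a^{-6(N+1-j)}$. Then $\nu=\sum_jm_j\le2a^{-6(N+1)}$, so $\log\nu\le25N^2$.

Set $g_1=2/a^2$ and $g_j=2/a$ for $j\ge2$. Let $Q$ be the symmetric matrix whose entries between groups $j-1$ and $j$ all equal $g_j/m_{j-1}$, for $1\le j\le N$, and whose other entries vanish. These blocks have spectral norms $g_ja^3\le2a$, so $\|Q\|_2\le4a<1$. Let the vector $c$ equal $2a$ on groups $j\ge2$ and zero elsewhere. With the standard logarithmic barrier, define
\[
 A=-I,\qquad b=0,\qquad P=(I+Q)^{-1}(I-Q)\succ0,\qquad q=2(I+Q)^{-1}(Q\mathbf1+c),
\]
where $\mathbf1$ is the all-ones vector. Dual feasibility becomes
\begin{equation}
 \tfrac12(s-y)=Q\bigl(\tfrac12(s+y)-\mathbf1\bigr)-c.
 \label{eq:chain-affine}
\end{equation}

Consider the arc $\mu=1+a^3\zeta$, $|\zeta|\le2$. By uniqueness, central points are constant on each group. On group $j$, write
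\[
 \tfrac12(s_j-y_j)=a\xi_j,\qquad
 w_j=\tfrac12(s_j+y_j)=\sqrt{\mu+a^2\xi_j^2},\qquad
 \varphi_j=2(w_j-1)/a^2.
\]
With $\varphi_{N+1}=0$, equation \eqref{eq:chain-affine} reads
\begin{equation}
 \begin{aligned}
 \xi_0&=a^5\varphi_1,\qquad \xi_1=\varphi_0/a+a^6\varphi_2,\\
 \xi_j&=\varphi_{j-1}-2+a^6\varphi_{j+1}\qquad(2\le j\le N).
 \end{aligned}
 \label{eq:chain}
\end{equation}
The inequality $|2(\sqrt{1+X}-1)-X|\le X^2$ gives
\[
 |\varphi_j-\xi_j^2-a\zeta|\le a^2(\xi_j^2+a\zeta)^2.
\]
If $|\xi_j|\le3$, it follows that $|\varphi_j-\xi_j^2|\le3a$ and $|\varphi_j|\le10$. If $|\xi_0|\le a^4$, it follows that $|\varphi_0/a-\zeta|\le a$.

We compare \eqref{eq:chain} with the Chebyshev recursion $\chi_1=\zeta$, $\chi_j=\chi_{j-1}^2-2$, whose values lie in $[-2,2]$. Replace the $N$ backward terms $a^5\varphi_1,a^6\varphi_2,\ldots,a^6\varphi_N$ by arbitrary numbers in $[-a^4,a^4]$, and solve forwards. Inductively, the errors $\epsilon_j=|\xi_j-\chi_j|$ satisfy $\epsilon_1\le4a$ and $\epsilon_j\le5\epsilon_{j-1}+4a$. Hence
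\begin{equation}
 |\xi_0|\le a^4,\qquad |\xi_j-\chi_j|\le(5^j-1)a\le4^{-N}\quad(1\le j\le N).
 \label{eq:shadow}
\end{equation}
The recomputed backward terms have modulus at most $10a^5\le a^4$. Brouwer's fixed-point theorem therefore gives a solution of \eqref{eq:chain} satisfying \eqref{eq:shadow}. By uniqueness, it is the central point.

To bound the length, let a dot denote $d/d\zeta$ and put $D=\max_j|\dot\xi_j|$. From $\dot\varphi_j=(2\xi_j\dot\xi_j+a)/w_j$ we obtain
\[
 |\dot\varphi_j|\le7|\dot\xi_j|+2a,\qquad |\dot\varphi_0|\le3a^4|\dot\xi_0|+2a.
\]
Differentiating \eqref{eq:chain} then gives
\[
 |\dot\xi_0|,\,|\dot\xi_1|\le3+aD,\qquad
 |\dot\xi_j|\le7|\dot\xi_{j-1}|+3+aD\quad(j\ge2).
\]
Thus $D\le7^N(3+aD)/6$, and so $D\le7^N$. Since $s_j=1+a\xi_j+a^2\varphi_j/2$, we have $s_j\in[1/2,2]$ and $|\dot s_j|/s_j\le4a7^N$. Therefore
\[
 \Lambda\le\log\frac{1+2a^3}{1-2a^3}+16\Bigl(\frac7{20}\Bigr)^N\le1.
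\]

Finally, $\chi_N=2\cos(2^{N-1}\alpha)$ when $\zeta=2\cos\alpha$. By \eqref{eq:shadow}, there are $2^{N-1}+1$ ordered values of $\mu$ at which $s_N-1$ alternates in sign and has modulus at least $a$. In any polynomial tracking, the mean of the coordinates in group $N$ differs from $s_N$ by at most $s_N/\sqrt{m_N}\le2a^3<a$. That mean minus one has the same alternating signs. A polynomial of degree $d$ can take strictly alternating signs on at most $d+1$ ordered points. The size is therefore greater than $2^{N-1}$, and $N\ge\sqrt{\log\nu}/5$. \hfill$\square$

\paragraph{Limits of the results.}
Proposition~\ref{prop:lower} concerns curves that stay near the whole arc. It is not a lower bound for all algorithms, which may skip parts of the path. Proposition~\ref{prop:main} requires a nearly central starting point and the regularity \eqref{eq:regular}, whereas the one-step identity \eqref{eq:source} needs neither. When $\Lambda$ is close to its maximum in \eqref{eq:length-bounds}, our bound on splitting steps exceeds the short-step bound by a factor $\nu^{o(1)}$. The constants have not been optimised, and the gain in the step count is asymptotic.

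\section{Conclusion}

Curvature matching at one point controls doubled splitting on a Thompson ball around that point. It also cancels the leading term in the equation of the central path, which leads to polynomial approximations of short arcs that are accurate in the Hessian norm. Extrapolating Moreau slacks combines these two facts into a convergent method with changing metrics and a computable acceptance test.

For the standard cones, the method needs $O(1+\Lambda)$ factorisations and $(1+\Lambda)\nu^{o(1)}$ splitting steps. Up to a subpolynomial factor, the cost of path following is thus bounded by the motion of the fastest-changing slack. For any class of problems, a bound $\Lambda\le\nu^{\alpha}\log(\mu_{\max}/\mu_{\min})$ with $\alpha<1/2$ now suffices to improve on the square-root iteration bound.

\end{document}
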